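# The Price of Not Lifting: Tight Bounds for Steiner Forest Cost Shares from the Undirected Cut Dual

Claude

*Autonomous unpublished manuscript*

## Abstract

The Steiner tree game has a 2-budget balanced cross-monotonic cost sharing method whose shares come from the dual of the undirected cut relaxation. The known method with factor 2 for Steiner forests does not have this property. Könemann, Leonardi, Schäfer and van Zwam introduced the *lifted-cut relaxation* to account for it.

We show that leaving the classical relaxation was unavoidable. Call a method *cut-supported* if its shares arise from a feasible undirected cut dual by dividing the value of each cut among the pairs that it separates. We prove that the best worst-case budget balance factor of a cross-monotonic, cut-supported method for Steiner forests is exactly 3. The lower bound holds on planar graphs of treewidth at most 4, whatever the running time. If only the sum of the shares must stay below the undirected cut optimum, we prove a lower bound of 5/2 and an upper bound of 3.

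We also determine how much lifting can gain. The lifted-cut optimum is at most 3/2 times the undirected cut optimum on every instance, and this constant is best possible.

## 1 Introduction

**The Steiner forest problem.** An instance consists of a connected undirected graph $G=(V,E)$, edge costs $c\ge 0$, and a list $R$ of terminal pairs $(s_j,t_j)$. For $Q\subseteq R$, let $\mathrm{opt}(Q)$ be the least cost of a forest that connects every pair in $Q$. A set $S\subseteq V$ *separates* a pair if it contains exactly one of its two terminals. The *undirected cut relaxation* asks for the cheapest fractional capacities that put at least one unit across each set separating a pair of $Q$. We denote its optimum by $\mathrm{lp}(Q)$. The primal-dual algorithms of [1, 3] show that $\mathrm{opt}(Q)\le 2\,\mathrm{lp}(Q)$.

**Cost sharing mechanisms.** Regard each pair as a player. A *cost sharing method* assigns to every $Q\subseteq R$ a feasible forest $F_Q$ and shares $\xi_Q(j)\ge0$ for $j\in Q$. We write $\xi_Q(A)=\sum_{j\in A}\xi_Q(j)$. The method is *$\alpha$-budget balanced* if
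$$c(F_Q)/\alpha\le \xi_Q(Q)\le \mathrm{opt}(Q)\qquad\text{for all }Q.$$
It is *cross-monotonic* if $\xi_{Q'}(j)\le\xi_Q(j)$ whenever $j\in Q\subseteq Q'$. Such methods yield group-strategyproof mechanisms [11].

The usual way to guarantee $\xi_Q(Q)\le\mathrm{opt}(Q)$ is to read the shares off a feasible dual solution. This idea goes back to Owen [12]. Jain and Vazirani [6] used it to obtain a cross-monotonic method with factor 2 for Steiner trees, and Pál and Tardos [13] used it for facility location.

Könemann, Leonardi and Schäfer [7] reached the factor 2 for Steiner forests with an algorithm, KLS, that also raises variables of sets separating no pair. Könemann, Leonardi, Schäfer and van Zwam [8] then introduced the lifted-cut relaxation, whose dual has such variables. They showed that on a cycle its optimum $\mathrm{lc}$ exceeds $\mathrm{lp}$ by a factor approaching $3/2$. They also proved that no cross-monotonic method has a factor below 2.

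These results leave two questions. Could a different method reach the factor 2 within the classical dual, as happens for trees? And can lifting gain more than it does on the cycle?

**Our contribution.** The answer to both questions is no. We consider two ways in which shares can be tied to the classical relaxation. Below, $\delta(S)$ is the set of edges with exactly one end in $S$.

A method is **cut-supported** if for each $Q$ there are numbers $y_{S,j}\ge0$, indexed by the players $j\in Q$ and the sets $S$ separating $j$, such that
$$\xi_Q(j)=\sum_S y_{S,j}\quad(j\in Q),\qquad\qquad \sum_{(S,j):\,e\in\delta(S)}y_{S,j}\le c(e)\quad(e\in E).\tag{1}$$
Thus each player pays only for cuts that it needs crossed. The Steiner tree method of [6], normalized as above, is cut-supported: it divides each moat that avoids the root among the terminals inside.

A method is **cut-bounded** if $\xi_Q(Q)\le\mathrm{lp}(Q)$ for all $Q$. This weaker condition allows the value of a feasible dual to be distributed in any way at all.

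Our main result is the following.

**Theorem 1.** *For every $\varepsilon>0$ there is a Steiner forest game on a planar graph of treewidth at most 4 that has no cross-monotonic, cut-supported, $(3-\varepsilon)$-budget balanced method.*

The bound is tight, and the inequality that shows this also answers the second question.

**Theorem 2.** *(a) Every Steiner forest instance satisfies $\mathrm{lc}(R)\le\frac32\,\mathrm{lp}(R)$, and the constant cannot be lowered.*

*(b) Every Steiner forest game has a cross-monotonic, cut-supported, 3-budget balanced method whose shares and forests can be computed in polynomial time.*

Finally, no other rule for distributing a classical dual can restore the factor 2.

**Theorem 3.** *For every $\varepsilon>0$ there is a Steiner forest game that has no cross-monotonic, cut-bounded, $(5/2-\varepsilon)$-budget balanced method.*

For cut-bounded methods we do not close the gap between $5/2$ and 3.

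To our knowledge, the best earlier lower bound for either class was 2, which follows from [8] or from the integrality gap. Halving the shares of KLS gives a cut-bounded method with factor 4. The lifted-cut relaxation was studied further by Rajaram [14], and formulations for Steiner forest are compared in [16]. We know of no earlier bound on $\mathrm{lc}/\mathrm{lp}$ by a constant below 2.

A different weakness of the undirected cut relaxation appears for prize-collecting Steiner forest, where its integrality gap is at least $9/4$ [9]. In our setting the gap is at most 2, and the additional loss is caused by cross-monotonicity. The bidirected relaxation of [2] was recently shown to have gap below 2 [10]. Our lower bounds do not cover shares taken from its dual.

Our lower bounds use the approach of Immorlica, Mahdian and Mirrokni [5], also followed in [8]: bound the shares in a large set of players by the shares in small subsets. Recursive graphs were used against cross-monotonic methods in [15], to bound their efficiency. The new ingredient here is a recursion in which a pair has connectivity one in a cheap fractional solution at its own level, and connectivity two in a cheap solution one level down.

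**Organization of the paper.** Section 2 recalls the two relaxations and KLS. Section 3 proves Theorem 2. Sections 4 and 5 prove Theorems 1 and 3, and do not depend on Section 3.

## 2 The two relaxations and algorithm KLS

**The undirected cut relaxation.** For $x\in\mathbb R_+^E$, write $x(\delta(S))=\sum_{e\in\delta(S)}x_e$ and $c\cdot x=\sum_e c(e)x_e$. We say that $x$ *meets* the requirements $\rho\in\mathbb R_+^Q$ if $x(\delta(S))\ge\rho_j$ whenever $S$ separates $j$. Then $\mathrm{lp}(Q)$ is the least cost of an $x$ meeting the all-ones requirements. Cut-supported shares are those that give a valid lower bound for every choice of requirements.

**Lemma 1.** *A vector $\xi_Q\ge0$ has a representation (1) if and only if $\sum_{j\in Q}\rho_j\xi_Q(j)\le c\cdot x$ whenever $x$ meets $\rho$.*

*Proof.* Given (1), we have
$$\sum_j\rho_j\xi_Q(j)\le\sum_{S,j}y_{S,j}\,x(\delta(S))\le c\cdot x.$$
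Conversely, suppose that (1) has no non-negative solution. It still has none when its equations are relaxed to $\sum_Sy_{S,j}\ge\xi_Q(j)$, since variables can always be lowered. Farkas' lemma gives multipliers $\rho,x\ge0$ such that $x(\delta(S))\ge\rho_j$ for every index $(S,j)$ and $c\cdot x<\sum_j\rho_j\xi_Q(j)$. ∎

**The lifted-cut relaxation.** In the rest of this section and in Section 3 we assume, as in [8], that all terminals are distinct. This is arranged by moving each terminal to a new leaf attached by an edge of cost zero. Doing so affects neither $\mathrm{opt}$, nor $\mathrm{lp}$, nor the existence of a representation (1).

Let $\mathrm{dist}$ denote shortest-path distance. The *death time* of pair $j$, and of its two terminals, is $d_j=\mathrm{dist}(s_j,t_j)/2$. Number the pairs so that $d_1\le\dots\le d_k$, breaking ties arbitrarily, and rank the terminals as
$$s_1\prec t_1\prec\dots\prec s_k\prec t_k.$$
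For a terminal $w$, let $\mathcal S_w$ consist of the sets $S$ in which $w$ is the highest terminal whose mate lies outside $S$. Let $\mathcal N_j$ consist of the sets that separate no pair and whose highest terminal is $t_j$. The relaxation of [8] is
$$\begin{aligned}\mathrm{lc}(R)=\min\quad& c\cdot x+\sum_j d_j\,(z_{s_j}+z_{t_j})\\ \text{s.t.}\quad&x(\delta(S))+z_w\ge1&&\text{for all } w \text{ and } S\in\mathcal S_w,\\ &x(\delta(S))+z_{s_j}+z_{t_j}\ge1&&\text{for all } j \text{ and } S\in\mathcal N_j,\\ &x,z\ge0.\end{aligned}$$

**Algorithm KLS.** On input $Q$, the algorithm maintains values $y_S$, all zero at time 0. The *load* of an edge $e$ is $\sum_{S:e\in\delta(S)}y_S$, and $e$ is *tight* when its load equals $c(e)$. The *moats* are the components of the graph on $V$ formed by the tight edges. A moat is *active* at time $\tau$ if it contains a terminal of $Q$ whose death time exceeds $\tau$. The values of all active moats rise at unit rate, so no load ever exceeds the cost of its edge. We use the following guarantee.

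**Theorem 4** ([7]; see also [8, Theorem 4]). *KLS runs in polynomial time and returns a feasible forest $F_Q$ with $c(F_Q)\le2\sum_Sy_S\le2\,\mathrm{opt}(Q)$.*

The next property also comes from [7]. We include its short proof.

**Lemma 2.** *If $Q\subseteq Q'$, then at every time each moat for $Q$ is contained in a moat for $Q'$.*

*Proof.* Consider the first time at which this fails. Some edge $uv$ is then tight for $Q$, while $u$ and $v$ lie in different moats for $Q'$. Its load for $Q'$ is the time that $u$ has spent in active moats plus the time that $v$ has spent in active moats. At all earlier times, a vertex in an active moat for $Q$ was in an active moat for $Q'$. So the load of $uv$ for $Q'$ is at least its load for $Q$. Hence $uv$ is tight for $Q'$, a contradiction. ∎

## 3 The strength of the lifted-cut relaxation

A fractional solution may use the same capacity for many pairs, so the costs of their flows cannot in general be added. We show that they can be added after deducting, for each pair, its connectivity to the later pairs.

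Fix a list of pairs $1,\dots,k$ with distinct terminals. Call $S$ *$j$-admissible* if it contains $t_j$ and no terminal of the pairs $j+1,\dots,k$. Given capacities $x$, let
$$\kappa_j=\min\{x(\delta(S)): S\text{ is $j$-admissible}\}.$$
The set $V$ is $k$-admissible, so $\kappa_k=0$. We write $a^+=\max\{a,0\}$.

**Lemma 3.** *If $x$ meets $\rho$, then*
$$\sum_{j=1}^k(\rho_j-\kappa_j)^+\,\mathrm{dist}(s_j,t_j)\le c\cdot x.$$

*Proof.* We contract minimum cuts in the manner of Gomory and Hu [4], while keeping track of lengths. View $x$ as a capacity vector on the complete graph on $V$, and put $L(x)=\sum_{uv}\mathrm{dist}(u,v)\,x_{uv}\le c\cdot x$. We prove the inequality with $L(x)$ on the right, for all finite pseudometric spaces, by induction on $k$.

If $k=1$, then $x$ carries an $s_1$–$t_1$ flow of value $\rho_1$, and the claim follows. Let $k\ge2$. If $\kappa_1\ge\rho_1$, delete the first pair, which changes no other $\kappa_j$, and use induction. Otherwise choose a 1-admissible set $A$ with $x(\delta(A))=\kappa_1<\rho_1$. This set cannot separate the first pair, so $s_1\in A$. All terminals of the other pairs lie outside $A$.

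*Routing inside $A$.* Shrink $V\setminus A$ to a vertex $o$. Add a sink, with an arc of capacity $\kappa_1$ from $o$ and an arc of capacity $\rho_1-\kappa_1$ from $s_1$. Let $U$ be a set containing $t_1$ but not the sink. The capacity leaving $U$ is at least $\rho_1$:

- If $s_1\notin U$, then $U$ corresponds to a set separating the first pair.
- If $s_1\in U$ and $o\notin U$, then $U\subseteq A$ is 1-admissible, so the capacity is at least $\kappa_1+(\rho_1-\kappa_1)$.
- If $s_1,o\in U$, then both new arcs leave $U$.

Hence there is a flow along simple paths that sends $\rho_1-\kappa_1$ units from $t_1$ to $s_1$ and, simultaneously, $\kappa_1$ units from $t_1$ to $o$. The paths ending at $o$ saturate $\delta(A)$. After expanding $o$, they therefore deliver exactly $\sum_{u\in A}x_{uv}$ units to each $v\notin A$. All paths use only edges with an end in $A$.

Define $x'$ on $(V\setminus A)\cup\{t_1\}$ by keeping the capacities within $V\setminus A$ and setting $x'_{t_1v}=\sum_{u\in A}x_{uv}$. The triangle inequality, applied to each flow path, gives
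$$L(x')+(\rho_1-\kappa_1)\,\mathrm{dist}(s_1,t_1)\le L(x).\tag{2}$$

*The remaining pairs.* The cuts of $x'$ are exactly the cuts of $x$ that do not split $A$. So $x'$ meets $\rho_2,\dots,\rho_k$. We claim that $\kappa_j$ is unchanged for $j\ge2$. Let $B$ be a $j$-admissible set of capacity $\kappa_j$.

If $t_1\in B$, then $A\cap B$ is 1-admissible and $A\cup B$ is $j$-admissible. Submodularity of cuts gives
$$x(\delta(A\cup B))\le x(\delta(A))+x(\delta(B))-x(\delta(A\cap B))\le\kappa_j.$$
If $t_1\notin B$, then $A\setminus B$ is 1-admissible and $B\setminus A$ is $j$-admissible. Posimodularity gives
$$x(\delta(B\setminus A))\le x(\delta(A))+x(\delta(B))-x(\delta(A\setminus B))\le\kappa_j.$$
In both cases the minimum is attained by a set that does not split $A$, which proves the claim. The induction hypothesis for $x'$, together with (2), completes the proof. ∎

We now change how KLS divides its dual among the players. Keep one ranking for all of $R$. In the run on $Q$, call the highest terminal of $Q$ in a moat its *leader*. This is a variant of the responsible terminal of [8]. Let $\zeta_Q(j)$ be the sum of $y_S$ over the moats led by $s_j$ or $t_j$. Then $\zeta_Q(Q)=\sum_Sy_S$.

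**Lemma 4.** *The shares $\zeta$ are cross-monotonic. Moreover, $\sum_{j\in Q}\rho_j\zeta_Q(j)\le\frac32\,c\cdot x$ whenever $x$ meets $\rho$.*

*Proof.* The leader has the largest death time in its moat. So a terminal pays at unit rate exactly when it leads its moat and its death time has not been reached. Let $Q\subseteq Q'$. By Lemma 2, a terminal of $Q$ that leads its moat for $Q'$ also leads its moat for $Q$ at the same time. This proves cross-monotonicity.

Define $\kappa_j$ with respect to the pairs of $Q$ in their ranked order. A moat $S$ led by $s_j$ does not contain $t_j$, so $\rho_j\le x(\delta(S))$. A moat $S$ led by $t_j$ is $j$-admissible, so $\rho_j\le x(\delta(S))+(\rho_j-\kappa_j)^+$. The moats led by $t_j$ have total value at most $d_j$. Therefore
$$\sum_j\rho_j\zeta_Q(j)\le\sum_Sy_S\,x(\delta(S))+\sum_j(\rho_j-\kappa_j)^+d_j.$$
The first sum is at most $c\cdot x$, since loads do not exceed costs. The second is at most $\frac12\,c\cdot x$ by Lemma 3. ∎

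*Proof of Theorem 2.* (a) Let $x$ be optimal for the undirected cut relaxation. Set $z_{s_j}=0$ and $z_{t_j}=(1-\kappa_j)^+$. The constraints for $\mathcal S_w$ are satisfied by $x$ alone. Those for $\mathcal N_j$ hold because every set in $\mathcal N_j$ is $j$-admissible. By Lemma 3, the objective value is at most $\frac32\,c\cdot x$.

For tightness, take a cycle of even length $n$ with unit costs, in which one vertex is paired with every other. There $\mathrm{lp}=n/2$ and $\mathrm{lc}\ge 3n/4-1/2$ [8, Lemma 3].

(b) Use the forests of KLS and the shares $\xi=\frac23\zeta$. This method is cross-monotonic and cut-supported by Lemmas 4 and 1. Theorem 4 gives $c(F_Q)/3\le\xi_Q(Q)\le\mathrm{opt}(Q)$. ∎

## 4 A lower bound for cut-supported methods

**The graph.** Fix an even integer $m\ge4$ and let $N=m^2$. A *prism of length $\ell$* has vertices $a_i,b_i$ at each *position* $i\in\mathbb Z_N$. Its edges are the *rail edges* $a_ia_{i+1}$ and $b_ib_{i+1}$ and the *rungs* $a_ib_i$. Every edge costs $\ell/N$. The *poles* of the prism are $a_0$ and $a_{N/2}$. The $m$ positions divisible by $m$ are *marked*, and they include the positions of both poles.

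Start with one prism of length 1 at depth 0. For each prism $P$ of depth less than $m-1$ and each of its rungs, create a *child* prism of length $2\ell(P)/N$, one level deeper. Identify the poles of the child with the ends of the rung. Let $G$ be the resulting graph. The prisms of depth $i$ have total length $2^i$.

Let $G_P$ denote the union of $P$ and its descendants. It meets the rest of $G$ only in the poles of $P$.

A prism with an extra edge between its poles is planar. Deleting $a_0$ and $b_0$ from it leaves a graph of treewidth 2, so its treewidth is at most 4. Since $G$ is obtained by gluing such graphs along edges, it is planar and has treewidth at most 4.

**The players.** Each prism $P$ contributes two kinds of players:

- $N$ *rung players* $(a_i,b_i)$;
- $m$ *span players* $(a_{pm},a_{(p+1)m})$, for $0\le p<m$.

Let $H_P$ be the set of rung players of $P$. Let $C_P$ consist of the span players of $P$ and, if $P$ is a child, the rung player of its parent to whose rung it is attached. That player's terminals are the poles of $P$. Put $T_P=H_P\cup C_P$.

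Let $\xi$ be a cross-monotonic, cut-supported method for this game.

**Lemma 5.** *For every prism $P$,*
$$\xi_{T_P}(H_P)+2\,\xi_{T_P}(C_P)\le(1+1/m)\,\ell(P).$$

*Proof.* Put $x_e=1/2$ on the rail edges of $P$, put $x_e=1$ on its marked rungs, and put $x_e=0$ elsewhere. Then $c\cdot x=(1+1/m)\ell(P)$. A set that splits one of the two rail cycles receives capacity at least 1 from that cycle.

A set separating $a_i$ from $b_i$ either splits a rail cycle or cuts every rung. So it has capacity at least 1.

Now let $S$ separate $a_i$ from $a_{i'}$, where $i$ and $i'$ are marked. It splits the $a$-cycle. It also either splits the $b$-cycle or cuts one of the rungs at $i$ and $i'$. So it has capacity at least 2.

Thus $x$ meets requirement 1 on $H_P$ and requirement 2 on $C_P$. Apply Lemma 1. ∎

For $0\le r<m$, let $Q_r$ be the set of all players contributed by prisms of depth at most $r$. Serving $Q_r$ costs almost the length of each prism above depth $r$, and almost twice the length of each prism at depth $r$.

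**Lemma 6.** $\mathrm{opt}(Q_r)\ge(1-2/m)(3\cdot2^r-1)$.

*Proof.* In a prism, call the two rail edges between positions $i$ and $i+1$ *slot $i$*. The poles divide the slots into two *halves*. The marked positions divide them into $m$ *segments* of $m$ slots each.

Deleting one slot from each half of $P$ disconnects its poles in $G_P$. A path between the poles in $G_P$ therefore uses every slot of some half, and costs at least $\ell(P)/2$. In particular, joining the ends of a rung through the subgraph attached to it costs at least as much as the rung.

Let $F$ be feasible for $Q_r$, and let $P$ have depth at most $r$. Call a slot of $P$ *used* if $F$ contains one of its edges. Suppose that slots $i<i'$ are unused and lie in the same half, but in different segments. Consider the vertices at positions $i+1,\dots,i'$, together with the subgraphs attached to their rungs. This set contains a marked $a$-vertex and no pole, and no edge of $F$ leaves it. That is impossible, because the span players force all marked $a$-vertices into one tree of $F$.

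Each half thus has at most one segment with an unused slot. So we can choose $m-2$ segments in which all slots are used, and
$$c(F\cap E(P))\ge(1-2/m)\,\ell(P).\tag{3}$$

Now let $P$ have depth exactly $r$. Form $J\subseteq E(P)$ from the rail edges of $P$ that are in $F$, together with each rung whose ends $F$ joins by the rung itself or within the attached subgraph. Then
$$c(F\cap E(G_P))\ge|J|\,\ell(P)/N.$$
Any two vertices of $P$ connected in $F$ are connected in $J$ plus one extra edge between the poles. The extra edge accounts for paths outside $G_P$.

The chosen $m-2$ segments touch at least $N-2m+1$ positions. The rung players, the used slots and the span players force all vertices at these positions into one tree of $F$. Hence $|J|+1\ge2(N-2m+1)-1$, and
$$c(F\cap E(G_P))\ge2(1-2/m)\,\ell(P).\tag{4}$$

Add (3) over the prisms of depth less than $r$ and (4) over those of depth $r$. The edge sets involved are disjoint, and $\sum_{i<r}2^i+2\cdot2^r=3\cdot2^r-1$. ∎

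We can now prove the main result by averaging over the depth $r$.

*Proof of Theorem 1.* Suppose that $\xi$ is $\alpha$-budget balanced. Summing over the prisms $P$ of depth $i$, define
$$h_i=2^{-i}\sum_P\xi_{T_P}(H_P),\qquad g_i=2^{-i}\sum_P\xi_{T_P}(C_P).$$
By Lemma 5, $h_i+2g_i\le1+1/m$.

Every rung player of depth less than $r$ belongs to $C_P$ for exactly one child $P$. So $Q_r$ is the disjoint union of the sets $H_P$ of depth $r$ and the sets $C_P$ of depth at most $r$. For all of these prisms, $T_P\subseteq Q_r$. Cross-monotonicity gives
$$2^{-r}\,\xi_{Q_r}(Q_r)\le h_r+\sum_{i\le r}2^{i-r}g_i.$$
Sum this over $r=0,\dots,m-1$. Each $g_i$ is non-negative and receives a total coefficient below 2, so
$$\sum_{r=0}^{m-1}2^{-r}\,\xi_{Q_r}(Q_r)\le\sum_{i=0}^{m-1}(h_i+2g_i)\le m+1.$$
By budget balance and Lemma 6, the left side is at least $(1-2/m)(3m-2)/\alpha$. Therefore
$$\alpha\ \ge\ \frac{(m-2)(3m-2)}{m(m+1)}\ \ge\ 3-\frac{11}{m}.$$
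Taking $m>11/\varepsilon$ proves the theorem. ∎

The shares $\zeta$ of Section 3 are thus optimal in two respects at once. Suppose that every game has a cross-monotonic, $\alpha$-budget balanced method that becomes cut-supported after its shares are divided by $\theta\ge1$. Then $\alpha\ge2$ by [8], and $\alpha\theta\ge3$ by Theorem 1. The shares $\zeta$ attain both bounds, with $\alpha=2$ and $\theta=3/2$.

## 5 A lower bound for cut-bounded methods

For cut-bounded methods, the coefficient 2 in Lemma 5 is not available. Instead we replicate the rung players, in the spirit of [5, 8]. This forces them to pay a large part of the fractional optimum and leaves little for the others.

**The graph.** Fix $m\ge3$. A *block of length $\ell$* has *joints* $u_0,\dots,u_m$, of which $u_0$ and $u_m$ are its *poles*. Put $\sigma=\ell/m^2$. Between each two consecutive joints there are $m$ internally disjoint *ladders*, with colours $1,\dots,m$. A ladder between $u_{p-1}$ and $u_p$ consists of:

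- two *rails* $a_0\dots a_m$ and $b_0\dots b_m$, where $a_0=b_0=u_{p-1}$ and $a_m=b_m=u_p$, with edges of cost $\sigma$;
- *rungs* $a_ib_i$ of cost $2\sigma$, for $0<i<m$.

Start with a block of length 1 at depth 0. To each rung of a block of depth less than $m$, attach a child block by identifying its poles with the ends of the rung. The length of the child is the cost of that rung.

A path that crosses a ladder from one joint to the other, possibly through descendants, uses at least $m$ of the ladder's rail edges. So the distance between the poles of a block, within the block and its descendants, equals its length.

**The players.** Each rung gives a *rung player*, and each pair of consecutive joints gives a *span player*. For a block $B$, let $H_{B,\gamma}$ be the set of rung players in its ladders of colour $\gamma$. Let $C_B$ consist of the span players of $B$ and, if $B$ is a child, the player of the rung to which it is attached. Put $T_{B,\gamma}=H_{B,\gamma}\cup C_B$.

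**Lemma 7.** *Let $F$ be a forest and $B$ a block.*

*(a) If $F$ serves the span players of $B$, then the rail edges of $B$ in $F$ cost at least $(1-1/m)\,\ell(B)$.*

*(b) If $F$ serves $H_{B,\gamma}$, then its edges in the ladders of $B$ of colour $\gamma$ and their descendants cost at least $2(1-1/m)\,\ell(B)$.*

*Proof.* (a) Suppose that for two values of $p$, no ladder between $u_{p-1}$ and $u_p$ is crossed by a path of $F$. The joints between these two places are then cut off from both poles, a contradiction. So at least $m-1$ ladders are crossed, and each contributes rail edges of cost at least $m\sigma$.

(b) Consider one ladder of colour $\gamma$. Call position $i$ *bridged* if $F$ joins $a_i$ and $b_i$ by their rung or within the subgraph attached to it. Each bridged position costs at least $2\sigma$.

Let $q$ of the positions $1,\dots,m-1$ be unbridged. If $i$ is one of them, the path in $F$ from $a_i$ to $b_i$ must follow the $a$-rail until it reaches a joint or a bridged position. So, in the restriction of $F$ to this rail, every component containing an unbridged position also contains a joint or a bridged position. Hence $F$ has at least $q$ edges on the $a$-rail, and likewise on the $b$-rail.

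The ladder and its descendants thus contribute at least $2\sigma(m-1-q)+2\sigma q=2\sigma(m-1)$. Sum over the $m$ ladders of colour $\gamma$. ∎

Let $\xi$ be cross-monotonic, cut-bounded and $\alpha$-budget balanced, so that $\alpha\ge1$. Define
$$h(B,\gamma)=\xi_{T_{B,\gamma}}(H_{B,\gamma}),\qquad g(B,\gamma)=\xi_{T_{B,\gamma}}(C_B).$$
The rails of colour $\gamma$ form a chain of cycles through all terminals of $T_{B,\gamma}$. Capacity $1/2$ on these rails is feasible for the undirected cut relaxation and costs $\ell(B)$. Therefore
$$h(B,\gamma)+g(B,\gamma)\le\ell(B).\tag{5}$$

**Lemma 8.** *Every block $B$ has a colour $\gamma(B)$ with $g(B,\gamma(B))\le(1-2/\alpha+3/m)\,\ell(B)$.*

*Proof.* Let $U=\bigcup_\gamma T_{B,\gamma}$. Lemma 7(b), applied to all $m$ colours, gives $\mathrm{opt}(U)\ge2(m-1)\ell(B)$. By budget balance, cross-monotonicity and (5),
$$\frac{2(m-1)}{\alpha}\,\ell(B)\le\xi_U(U)\le g(B,1)+\sum_\gamma h(B,\gamma)\le\ell(B)+\sum_\gamma h(B,\gamma).$$
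Some colour therefore has $h(B,\gamma)\ge(2/\alpha-3/m)\,\ell(B)$. Apply (5) to this colour. ∎

*Proof of Theorem 3.* Select the block of depth 0. Whenever a block $B$ is selected, also select the children attached to its rungs of colour $\gamma(B)$. The selected blocks of depth $i$ have total length $\lambda^i$, where $\lambda=2(1-1/m)$. Put
$$\mu=\lambda^{-m}\sum_{i<m}\lambda^i=\frac{1-\lambda^{-m}}{\lambda-1}.$$

Let $Q$ be the union of the sets $T_{B,\gamma(B)}$ over all selected blocks. It is the disjoint union of the sets $C_B$ for selected blocks of depth less than $m$ and the sets $T_{B,\gamma(B)}$ for selected blocks of depth $m$. Cross-monotonicity, Lemma 8 and (5) give
$$\lambda^{-m}\,\xi_Q(Q)\le1+(1-2/\alpha+3/m)\,\mu.$$
Next apply Lemma 7(a) to the selected blocks of depth less than $m$, and Lemma 7(b) to those of depth $m$. The edge sets involved are disjoint, so
$$\lambda^{-m}\,\mathrm{opt}(Q)\ge(1-1/m)(2+\mu).$$
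Substituting both bounds into $\mathrm{opt}(Q)\le\alpha\,\xi_Q(Q)$ yields
$$\alpha\ \ge\ \frac{(1-1/m)(2+\mu)+2\mu}{1+(1+3/m)\,\mu}.$$
As $m\to\infty$, we have $\mu\to1$ and the right side tends to $5/2$. ∎
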